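\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\title{Fluctuation of Minibatch SGD from a Single Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ziyin, Liu, Mori and Ueda found the exact stationary covariance of minibatch stochastic gradient descent (SGD) with momentum in Gaussian linear regression with label noise. This work gives a short, self-contained proof of their formula. We arrange the update so that its two sides produce the same cross term when squared. One squaring then gives the variances, and a reflection shows that the other entries vanish. The argument (1) uses no Lyapunov equation and no equation for time correlations, (2) does not require the learning rate matrix to commute with the Hessian, and (3) determines exactly when the covariance converges, which the original proof assumes.
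\end{abstract}

\section{Introduction}

At a constant learning rate, SGD keeps fluctuating around a minimum. The size of the fluctuation is set by a feedback loop: minibatch noise moves the parameters, and displaced parameters produce more noise. \citet[Theorem~2]{ziyin} solved this loop for linear regression with label noise, at any batch size, momentum and stable learning rate. This is the main exact result of their paper, and it underlies their conclusions on the scaling law and the tail index. Their proof substitutes a formula for the noise into a generalized Lyapunov equation from earlier work, and then solves the resulting matrix equation.

In this work, we obtain the formula directly from the update rule. In suitable coordinates, each component of SGD with momentum $\mu$ obeys
\[
z_{t+1}-\mu c\,z_t=(c\,z_t-\mu z_{t-1})+\text{noise}
\]
for a constant $c$. Squaring gives the cross term $-2\mu c\,z_{t+1}z_t$ on the left and $-2\mu c\,z_tz_{t-1}$ on the right. In a stationary state these have the same mean and cancel, so only variances remain.

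The \textbf{contributions} are: (1) a proof of the fluctuation formula from this cancellation, without the commutation hypothesis of the original statement; (2) a proof, from the same identity, of the exact condition for convergence. Sec.~\ref{sec:background} fixes the setting, and Sec.~\ref{sec:related} reviews earlier proofs, which Table~\ref{tab} compares with ours. The whole proof of the formula is in Secs.~\ref{sec:identity} and~\ref{sec:label}. The remaining sections and the appendix contain further results.

\begin{table}[t]
\centering\small
\caption{Routes to the second moments of SGD with momentum on a quadratic loss. The noise models differ; see Sec.~\ref{sec:related}.}\label{tab}
\begin{tabular}{p{3.5cm}p{6cm}p{5cm}}
\toprule
Work & Main computation & Convergence\\
\midrule
\citet{ziyin} & Generalized matrix Lyapunov equation & Assumed\\
\citet{velikanov} & A $4\times4$ resolvent for each mode & Generating function singularities\\
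\citet{lee} & Coupled equations for the variance and the lag-one covariance of each mode & Separate stability analysis of the second-moment recursion\\
\textbf{This work} & One scalar square & The same square, summed over time\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}\label{sec:background}

An input is a Gaussian vector $x\sim\mathcal N(0,A)$ in $\mathbb R^D$. Its label is $y=\bu^\T x+\epsilon$, where $\bu$ is fixed and $\epsilon$ is independent of $x$, with mean zero and variance $\sigma^2<\infty$. The label noise need not be Gaussian. The loss is $L(\w)=\frac12\E(\w^\T x-y)^2$. As in the theorem of \citet{ziyin}, the training set is infinite, so each step uses fresh samples.

\begin{definition}
Let $\mu\in[0,1)$, and let the learning rate $\Lambda$ be a symmetric positive semidefinite matrix. \emph{Minibatch SGD with momentum} is the iteration
\begin{equation}\label{eq:sgd}
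\w_{t+1}=\w_t+\mu(\w_t-\w_{t-1})-\frac{\Lambda}{S}\sum_{(x,y)\in B_{t+1}}(\w_t^\T x-y)\,x .
\end{equation}
Each batch $B_{t+1}$ consists of $S$ independent samples, independent of the earlier batches and of the initial state $(\w_0,\w_{-1})$.
\end{definition}

This is the usual algorithm with the momentum buffer $\mathbf m_t$ eliminated through $\w_t-\w_{t-1}=-\Lambda\mathbf m_t$.

\begin{definition}
SGD is \emph{ergodic} if, from every initial condition, the state $(\w_t,\w_{t-1})$ converges in law to the same stationary law, and this law has finite second moments. In that law, the \emph{fluctuation} $\Sigma$ is the covariance of $\w_t$. The \emph{noise} $C$ is the covariance of the difference between the minibatch gradient and $\nabla L(\w_t)$.
\end{definition}

\citet{ziyin} assume ergodicity through their Theorem~1, and write $\Sigma$ as $\lim_t\cov(\w_t)$. Sec.~\ref{sec:convergence} shows that the existence of this limit is already enough.

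Ergodicity forces $A$ and $\Lambda$ to be positive definite. Otherwise $A\Lambda v=0$ for some $v\ne0$. Then $v^\T\Lambda x=0$ almost surely, and a run with $\w_{-1}=\w_0$ keeps its initial value of $v^\T\w_t$ forever. We therefore take both matrices to be positive definite.

\section{Related Works}\label{sec:related}

\textbf{The Original Proof.} \citet{liu} derive a matrix equation that relates $\Sigma$ to $C$ for SGD with momentum. \citet[Appendix~E.2]{ziyin} express $C$ through $\Sigma$ by the Gaussian four-point formula and substitute it into that equation. They then isolate $\Tr[A\Sigma]$ by multiplying with an inverse matrix and taking a trace. For $\mu>0$, their rearrangement replaces $\Lambda A\Lambda A\Sigma+\Sigma A\Lambda A\Lambda$ by $2\Lambda A\Sigma A\Lambda$, which presupposes that $\Sigma$ commutes with $\Lambda A$. We use none of their intermediate results. Like them, we finish by solving one scalar equation for the mean loss.

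\textbf{Mode-by-Mode Calculations.} For $S=1$, $\mu=0$ and a scalar learning rate, SGD is the least-mean-squares filter. Its steady state and stability threshold for Gaussian data go back to \citet{horowitz} and \citet{feuer}, and the passage to an eigenbasis is taken from this literature. With momentum and additive noise, \citet{can} solve a $2\times2$ Lyapunov equation for each mode. The shortest earlier route that we know is the Yule--Walker method, which writes equations for the variance and the lag-one covariance and eliminates the latter. \citet[Proposition~6.2]{lee} use it to find the coordinate variances when the random Hessians commute. Gaussian minibatch Hessians do not commute, but the same elimination would give the diagonal entries in our setting. Our identity removes the second equation and the elimination. It also holds away from stationarity, so it replaces the separate spectral analysis of stability.

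\textbf{Stability with Momentum.} \citet{velikanov} derive a stability criterion from generating functions. Their critical quantity, evaluated at the Gaussian value of their noise parameter, equals the ratio $\tau/S$ below, although their stability proposition is stated for a different range of that parameter. \citet{andreyev} and \citet{morwani} study the spectral radius of the second-moment operator. We claim a shorter proof of the threshold, and no priority for the threshold itself.

\textbf{Energy Balance.} Equating the mean of a quadratic quantity before and after a step is the idea behind the energy method of \citet{yousef} and the fluctuation-dissipation relations of \citet{yaida}. Our part is the choice of what to square. It was suggested by the lattice form of linear prediction \citep{makhoul}: $c$ and $-\mu$ are the partial autocorrelations of a second-order autoregression. The reflection argument is standard, as is the backward iteration used in the appendix \citep{diaconis}.

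\section{Noise and Fluctuation in Linear Regression}\label{sec:theory}

\textbf{Notation}: we write
\[
G_\mu:=2(1-\mu)I_D-\Big(\frac{1-\mu}{1+\mu}+\frac1S\Big)\Lambda A,\qquad
\tau:=\Tr[\Lambda AG_\mu^{-1}],\qquad
\kappa_\mu:=\frac{\tau}{1-\tau/S},
\]
whenever these are defined. Here $G_\mu$ and $\kappa_\mu$ are as in \citet{ziyin}.

\subsection{Key Identity}\label{sec:identity}

Choose an orthogonal $O$ such that, with $P:=OA^{1/2}$, the matrix $K:=P\Lambda P^\T$ is diagonal, with entries $k_i>0$. Since $P^\T P=A$, we also have $P\Lambda AP^{-1}=K$. Hence
\begin{equation}\label{eq:g}
PG_\mu P^{-1}=\diag(g_i),\qquad g_i:=2(1-\mu)-\Big(\frac{1-\mu}{1+\mu}+\frac1S\Big)k_i,\qquad \tau=\sum_i\frac{k_i}{g_i}.
\end{equation}
Put $\z_t:=P(\w_t-\bu)$ and write each input as $x=P^\T\xi$ with $\xi\sim\mathcal N(0,I_D)$. The update \eqref{eq:sgd} becomes
\begin{equation}\label{eq:z}
\z_{t+1}=(1+\mu)\z_t-\mu\z_{t-1}-K(\z_t+\eta_t),\qquad
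\eta_t:=\frac1S\sum_{B_{t+1}}(\xi^\T\z_t-\epsilon)\,\xi-\z_t .
\end{equation}
Let $c_i:=1-k_i/(1+\mu)$, and define
\[
s_{t,i}:=\E z_{t,i}^2,\qquad R_t:=\sigma^2+\sum_i s_{t,i},\qquad
q_{t,i}:=\E\big[z_{t,i}^2-2\mu c_i\,z_{t,i}z_{t-1,i}+\mu^2z_{t-1,i}^2\big].
\]
Thus $R_t$ is twice the mean loss, and $q_{t,i}$ plays the role of the energy of mode $i$.

\begin{lemma}[Energy balance]\label{lem}
For every square-integrable initial state, every $t\ge0$ and every $i$,
\begin{equation}\label{eq:balance}
q_{t+1,i}-q_{t,i}=k_i\Big(\frac{k_iR_t}{S}-g_i\,s_{t,i}\Big).
\end{equation}
\end{lemma}

\begin{proof}
For fixed $\z$, the variable $(\xi^\T\z-\epsilon)\xi_i$ has mean $z_i$ and second moment $3z_i^2+\sum_{j\ne i}z_j^2+\sigma^2$, because $\xi_1,\dots,\xi_D,\epsilon$ are independent and centered and $\E\xi_i^4=3$. So $\eta_{t,i}$ has mean zero given the past, and
\begin{equation}\label{eq:noise}
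\E\eta_{t,i}^2=(s_{t,i}+R_t)/S.
\end{equation}
Drop the index $i$. Since $1+\mu-k=c+\mu c$, the update \eqref{eq:z} reads
\[
z_{t+1}-\mu c\,z_t=(c\,z_t-\mu z_{t-1})-k\eta_t .
\]
Take the mean square of both sides:
\[
q_{t+1}-\mu^2(1-c^2)s_t=q_t-(1-c^2)s_t+k^2(s_t+R_t)/S .
\]
This is \eqref{eq:balance}, because
\begin{equation}\label{eq:cg}
(1-\mu^2)(1-c^2)=(1-\mu)\,k\Big(2-\frac{k}{1+\mu}\Big)=kg+\frac{k^2}{S}.\qedhere
\end{equation}
\end{proof}

\subsection{The Stationary State with Label Noise}\label{sec:label}

\begin{theorem}[Parameter fluctuation]\label{thm:main}
Let SGD be ergodic. If $\sigma=0$, then $\Sigma=0$. If $\sigma>0$, then all $g_i>0$, $\tau<S$, and
\begin{equation}\label{eq:main}
\Sigma=\frac{\sigma^2}{S-\tau}\,G_\mu^{-1}\Lambda=\frac{\sigma^2}{S}\Big(1+\frac{\kappa_\mu}{S}\Big)G_\mu^{-1}\Lambda .
\end{equation}
\end{theorem}

\begin{proof}
If $\sigma=0$, the constant run $\w_t=\bu$ is stationary, so $\Sigma=0$. Let $\sigma>0$, start from the stationary law, and drop the time index.

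Changing the sign of the $i$th coordinate of every $\z_t$ and every $\xi$ preserves both \eqref{eq:z} and the law of the data. It therefore preserves the unique stationary law. Hence $\E z_i=0$, and $\E z_iz_j=0$ for $j\ne i$.

The left side of \eqref{eq:balance} vanishes, so $g_is_i=k_iR/S>0$. Thus $g_i>0$ and $s_i=(R/S)\,k_i/g_i$. Summing over $i$ gives $R-\sigma^2=\tau R/S$, so $\tau<S$ and $R/S=\sigma^2/(S-\tau)$. By \eqref{eq:g},
\[
P\Sigma P^\T=\diag(s_i)=\frac{\sigma^2}{S-\tau}\diag(k_i/g_i)=\frac{\sigma^2}{S-\tau}\,PG_\mu^{-1}\Lambda P^\T.\qedhere
\]
\end{proof}

\begin{remark}
If $\Lambda$ commutes with $A$, then $G_\mu^{-1}\Lambda=\Lambda G_\mu^{-1}$, and \eqref{eq:main} is exactly Theorem~2 of \citet{ziyin}. With the factors ordered as in \eqref{eq:main}, no commutation is needed.
\end{remark}

The full noise matrix was not needed above. It now follows from the same two observations.

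\begin{theorem}[Noise covariance]\label{thm:noise}
Let SGD be ergodic. If $\sigma=0$, then $C=0$. If $\sigma>0$, then
\begin{equation}\label{eq:C}
C=\frac{\sigma^2}{S-\tau}\Big(A+\frac1S\,AG_\mu^{-1}\Lambda A\Big).
\end{equation}
\end{theorem}

\begin{proof}
The gradient noise is $P^\T\eta$. The reflection above changes the sign of $\eta_i$ alone, so $\E[\eta\eta^\T]$ is diagonal. By \eqref{eq:noise} it equals $(P\Sigma P^\T+RI_D)/S$, and hence $C=(A\Sigma A+RA)/S$. Now insert the values of $\Sigma$ and $R$, both of which vanish if $\sigma=0$.
\end{proof}

For commuting $\Lambda$ and $A$ this is Theorem~3 of \citet{ziyin}, since $\frac1{S-\tau}=\frac1S+\frac{\tau}{S(S-\tau)}$.

\subsection{Convergence}\label{sec:convergence}

Lemma~\ref{lem} holds at every step. Summing it over time removes the hypothesis of ergodicity.

\begin{theorem}[Exact stability condition]\label{thm:stable}
Start SGD from any square-integrable state, and consider the condition
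\begin{equation}\label{eq:stable}
g_i>0\ \text{ for all } i,\qquad\text{and}\qquad \tau<S .
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{eq:stable} holds, then SGD is ergodic, and the first and second moments of $\w_t$ converge to their stationary values.
\item[(b)] If \eqref{eq:stable} fails and $\sigma>0$, then $\cov(\w_t)$ is unbounded.
\item[(c)] If $\sigma=0$, $G_\mu$ is invertible, $\tau\ne S$ and $\cov(\w_t)$ is bounded, then $\E|\w_t-\bu|^2\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app}. Together with Theorem~\ref{thm:main}, it shows that $\lim_t\cov(\w_t)$ equals the right side of \eqref{eq:main} whenever both are defined.

\section{Applications}

\subsection{Noise in the Input}

Suppose that $y=\bu^\T x$, but the learner sees $\tilde x=x+\zeta$, with $\zeta\sim\mathcal N(0,B)$ independent of $x$. The pair $(\tilde x,y)$ is jointly Gaussian. Hence $y=\w_*^\T\tilde x+\epsilon$, where $\w_*=(A+B)^{-1}A\bu$ and $\epsilon$ is independent of $\tilde x$, with variance $\bu^\T A(A+B)^{-1}B\bu$. Theorems~\ref{thm:main}--\ref{thm:stable} apply with this value of $\sigma^2$ and with $A+B$ in place of $A$. \citet[Appendix~E.3]{ziyin} found this substitution by a separate calculation. Their formula for $\Sigma$ assumes that $A+B$ commutes with $\bu\bu^\T$, which is therefore unnecessary.

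\subsection{Non-Gaussian Inputs}

Suppose only that the coordinates of $\xi$ are independent and symmetric, with variance $1$ and finite fourth moments $\nu_i$. The reflection argument still applies, and the number $3$ in the proof of Lemma~\ref{lem} becomes $\nu_i$. This replaces $1/S$ by $(\nu_i-2)/S$ in the definition of $g_i$. With these $g_i$ and $\tau:=\sum_ik_i/g_i$, the proof of Theorem~\ref{thm:main} gives $P\Sigma P^\T=\frac{\sigma^2}{S-\tau}\diag(k_i/g_i)$ for ergodic SGD with $\sigma>0$.

\section{Outlook}

The exact fluctuation of SGD follows from one squared update and one symmetry. The argument relies on a quadratic loss, and on the noise variance of each mode depending only on the variances of the modes. The second property generally fails for a finite dataset, and it would be useful to know whether \eqref{eq:balance} still gives sharp inequalities there. The results of \citet{ziyin} on weight decay and their approximate formula for nonlinear models are separate statements, which we have not treated.

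\appendix
\section{Proof of Theorem~\ref{thm:stable}}\label{app}

When no $g_i$ vanishes, put $Q_t:=\sum_iq_{t,i}/(k_ig_i)$. Dividing \eqref{eq:balance} by $k_ig_i$ and summing over $i$ gives
\begin{equation}\label{eq:total}
Q_{t+1}-Q_t=\frac{\tau}{S}\,\sigma^2-\Big(1-\frac{\tau}{S}\Big)\E|\z_t|^2 .
\end{equation}

\subsection{Proof of Part (a)}

By \eqref{eq:cg}, $g_i>0$ implies $|c_i|<1$. Hence $q_{t,i}\ge0$ and $Q_t\ge0$. For a run with the label noise set to zero, summing \eqref{eq:total} over time gives
\begin{equation}\label{eq:sum}
\sum_{t\ge0}\E|\z_t|^2\le\frac{Q_0}{1-\tau/S}<\infty .
\end{equation}

Now restore the label noise, and write \eqref{eq:z} for the state $Z_t=(\z_t,\z_{t-1})$ as $Z_t=M_tZ_{t-1}+b_t$. The pairs $(M_t,b_t)$ are i.i.d. The matrix $M_t$ depends only on the inputs of batch $t$, and $b_t=(\frac KS\sum_{B_t}\epsilon\,\xi,\,0)$ is square-integrable. Let $\Pi_t:=M_1\cdots M_t$, with $\Pi_0:=I$. This product has the same law as $M_t\cdots M_1$. Applying \eqref{eq:sum} with each basis vector of $\mathbb R^{2D}$ as the initial state therefore gives $\sum_t\E\|\Pi_t\|_F^2<\infty$, where $\|\cdot\|_F$ is the Frobenius norm.

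Reversing the order of the first $t$ batches shows that $Z_t$ has the same law as
\[
\Pi_tZ_0+\sum_{n=1}^t\Pi_{n-1}b_n .
\]
The first term tends to zero in probability for every $Z_0$, and in $L^2$ if $Z_0$ is square-integrable. Given all the inputs, the terms of the sum are independent and centered, so they are orthogonal in $L^2$. Also $\E|\Pi_{n-1}b_n|^2\le\E\|\Pi_{n-1}\|_F^2\,\E|b_1|^2$. Thus the sum converges in $L^2$ to a limit $Z_\infty$ that does not depend on $Z_0$.

Finally, $Z_\infty=M_1Z'_\infty+b_1$, where $Z'_\infty$ is the same series built from batches $2,3,\dots$. So the law of $Z_\infty$ is stationary. This proves ergodicity, and the $L^2$ convergence gives convergence of the first two moments. \qed

\subsection{Proof of Parts (b) and (c)}

Suppose that $\cov(\w_t)$ is bounded. Since $\eta_t$ is centered given the past, \eqref{eq:z} and \eqref{eq:noise} give
\[
\operatorname{Var}(z_{t+1,1})\ge k_1^2\,\E\eta_{t,1}^2\ge k_1^2R_t/S .
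\]
So $R_t$ is bounded. Hence every $q_{t,i}$ is bounded, and so is $Q_t$ when it is defined.

For (b), let $\sigma>0$. If some $g_i\le0$, then by \eqref{eq:balance} $q_{t,i}$ grows by at least $k_i^2\sigma^2/S$ at each step. If all $g_i>0$ and $\tau\ge S$, then by \eqref{eq:total} $Q_t$ grows by at least $\sigma^2$ at each step. Either case contradicts boundedness.

For (c), summing \eqref{eq:total} gives $(1-\tau/S)\sum_{t<n}\E|\z_t|^2=Q_0-Q_n$. The right side is bounded and $\tau\ne S$, so the series converges. Hence $\E|\z_t|^2\to0$. \qed

\end{document}
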